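# Strong Subadditivity and a Holographic Threshold from the Average Tsallis Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tsallis and Rényi entropies of a quantum state need not be strongly subadditive when $q\neq1$. We show that averaging over Haar-random pure states restores this property for the Tsallis entropy with $q\ge1$, and for the annealed Rényi entropy with every $q>0$. For any number of parties and any finite dimensions, these averages obey all homogeneous linear inequalities of the von Neumann entropy. The annealed Rényi entropy is, moreover, exactly a minimal cut of a graph when $0<q\le\max(1,c\sqrt N)$, where $N$ is the total dimension and $c>0$ is an absolute constant. For $2p$ parties of fixed dimension $d$, with $p\to\infty$, this stronger property is lost at the sharp threshold $q\sim(d-1)^2d^{p-1}p\log_dp$.

## I. Introduction

Much of the usefulness of entropy comes from the inequalities that it obeys. The basic one in quantum theory is strong subadditivity, $S_A+S_B\ge S_{A\cup B}+S_{A\cap B}$ [1]. Entropies given by minimal surfaces, as in holography, obey many more, beginning with the monogamy of mutual information [2],

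$$S_{12}+S_{13}+S_{23}\ge S_1+S_2+S_3+S_{123}.\tag{1}$$

These holographic inequalities are precisely those satisfied by minimal cuts in weighted graphs [3].

Little of this structure survives for the Tsallis entropy,

$$S_A^{(q)}=\frac{1-\operatorname{tr}\rho_A^q}{q-1}.\tag{2}$$

It is subadditive for $q>1$ [4], but not strongly subadditive [5]. The Rényi entropies of order $q\ne0,1$ obey no nontrivial homogeneous inequality at all [6].

On the other hand, Haar averages of these quantities are known exactly. Page's formula [7] covers $q=1$, and Malacarne, Mendes and Lenzi [8] extended it to real $q$. Later developments include the variance [9], the relation to hypergeometric orthogonal polynomials [10], and the monotonicity of the underlying Wishart moments when both dimensions grow together [11,12].

It is then natural to ask which inequalities the average restores, and for which $q$. Take a Haar-random pure state of $k$ parties with dimensions $d_i\ge2$, and let $N=\prod_id_i$. For $A\subseteq\{1,\dots,k\}$ we consider $\langle S^{(q)}_A\rangle$ and the annealed Rényi entropy

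$$R_A^{(q)}=\frac{\ln\langle\operatorname{tr}\rho_A^q\rangle}{1-q}=\frac{\ln[1+(1-q)\langle S_A^{(q)}\rangle]}{1-q}.\tag{3}$$

We call a function of $A$ *entropic* if it is a limit of nonnegative combinations of von Neumann entropy functions of pure $k$-party states. It then obeys every homogeneous linear inequality, known or not, that the von Neumann entropy obeys in all dimensions. We call it *holographic* if, in some graph with nonnegative edge weights and $k$ marked vertices, it equals the minimal cut separating the marked vertices in $A$ from the other marked vertices.

We prove three statements.

1. $R^{(q)}$ is entropic for every system and every $q>0$. For $q>0$, the average $\langle S^{(q)}\rangle$ is entropic for every system if and only if $q\ge1$.
2. There is an absolute constant $c>0$ such that $R^{(q)}$ is holographic whenever $0<q\le\max(1,c\sqrt N)$. For $q>0$, the average $\langle S^{(q)}\rangle$ is holographic for every system if and only if $q=1$.
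3. Fix $d\ge2$ and $0<\varepsilon<1$, and take $2p$ parties of dimension $d$, with $p$ sufficiently large. Then $R^{(q)}$ is holographic for all $0<q\le(1-\varepsilon)q_*$ and for no $q\ge(1+\varepsilon)q_*$, where

$$q_*=(d-1)^2d^{p-1}\,p\log_dp .\tag{4}$$

The closest earlier results are the minimal-cut formula for random tensors in the limit of large dimensions [13] and numerical tests of Eq. (1) on random qubit states [14]. The limit does not settle the present question, since it saturates many inequalities and leaves their signs to the finite-size corrections. We also rely on the study of permutation-symmetric entropies in Refs. [15–18].

Section II reviews the average Tsallis entropy. The three statements are proved in Secs. III, IV and V, and Sec. VI contains a summary.

## II. Average Tsallis Entropy of a Subsystem

Let $A$ have dimension $m$ and its complement dimension $n=N/m$. We write $a=\ln m$, $b=\ln n$ and $W=\ln N$. For $m\le n$, Page's formula is

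$$\langle S^{(1)}_A\rangle=\Psi(N+1)-\Psi(n+1)-\frac{m-1}{2n},\tag{5}$$

where $\Psi$ is the digamma function.

Let $x_i$ be the nonzero eigenvalues of $XX^\dagger$, with $X$ an $m\times n$ standard complex Gaussian matrix. Put $J^{(q)}_{m,n}=\langle\sum_ix_i^q\rangle$, which is zero if $mn=0$. With $(x)_r=\Gamma(x+r)/\Gamma(x)$, one has $J^{(q)}_{1,n}=(n)_q$ and $\langle\operatorname{tr}\rho_A^q\rangle=J^{(q)}_{m,n}/(N)_q$.

After its two sums are merged, the result of Ref. [8] reads, for $m\le n$ and $q>-1$,

$$J^{(q)}_{m,n}=\sum_{r\ge0}\nu_r(q)\,[m]_{r+1}\,(n)_{q-r},\qquad \nu_r(q)=\frac1{r+1}\binom{q-1}r\binom qr .\tag{6}$$

Here $[m]_{r+1}=m(m-1)\cdots(m-r)$, and terms with $r\ge m$ are absent. Equivalently,

$$J^{(q)}_{m,n}=m\,(n)_q\,F,\qquad F=\sum_{r=0}^{m-1}\nu_r(q)\prod_{i=1}^r\frac{m-i}{n+q-i}.\tag{7}$$

We abbreviate $J=J^{(q)}$, $K=J^{(q-1)}$ and $\xi=K/J$, with indices $m,n$ unless others are shown. The moment $J$ is symmetric in $m,n$. For $q\ge0$ it is nondecreasing in both, by interlacing. By Hölder's inequality it is log-convex in $q$. Hence $\xi$ is nonincreasing in $q$, and it equals $1/\max(m,n)$ at $q=1$.

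For integer $q\ge1$, Wick's theorem makes $J$ a polynomial in $m,n$, so Eq. (6) then holds without the restriction $m\le n$. For fixed $m,n$, Eq. (6) shows that $J/\Gamma(q+1)$ is a polynomial in $q$. The linear relations below therefore hold for all $q>0$ once they hold for integers $q\ge2$. This applies in particular to the recurrence of Haagerup and Thorbjørnsen [19],

$$(q+2)J^{(q+1)}=(2q+1)uJ+(q-1)(q^2-\alpha^2)K,\tag{8}$$

where $u=m+n$ and $\alpha=n-m$.

Finally, we write

$$R_A^{(q)}=L_{1,N}-L_{m,n},\qquad L_{m,n}=\frac1{q-1}\ln\frac{J_{m,n}}{mn}.\tag{9}$$

From now on $q>0$, and $q=1$ is understood as a limit.

## III. Strong Subadditivity

We first find how $J$ changes when a dimension changes by one. Take an integer $q\ge2$ and let $t_r=[m]_{r+1}(n)_{q-r}$. The backward difference of $t_r$ in $m$ is $(r+1)t_r/m$, and its forward difference in $n$ is $(q-r)t_r/n$. Hence

$$m(J-J_{m-1,n})+n(J_{m,n+1}-J)=(q+1)J.\tag{10}$$

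We also have $(m-n-q)[m]_{r+1}(n)_{q-1-r}=t_{r+1}-t_r$ and, with $\nu_{-1}=0$,

$$(q-1)[\nu_{r-1}(q-1)-\nu_r(q-1)]=\frac{r(r+1)-(q-r)(q-r-1)}q\,\nu_r(q)=(2r+1-q)\nu_r(q).$$

Comparing coefficients of $t_r$ gives the case $s=-1$ of

$$2mJ_{m+s,n}=[2m+s(q+1)]J+(q-1)(q-s\alpha)K,\qquad s=\pm1.\tag{11}$$

The case $s=1$ follows from Eq. (10) and the exchange $m\leftrightarrow n$.

Equation (10) at $(m+1,n)$, and its exchanged form at $(m-1,n)$, give $nJ_{m+s,n+s}=(m+s)J+(\alpha+sq)J_{m+s,n}$. Thus

$$2mnJ_{m+s,n+s}=[2mn+(q+1)(q+su)]J+s(q-1)(q^2-\alpha^2)K.\tag{12}$$

By Sec. II, the contiguous relations (10)–(12) hold for all $q>0$ and $m,n\ge1$. Adding the two cases of Eq. (12) recovers the known recurrence [10–12]

$$J_{m+1,n+1}+J_{m-1,n-1}=\Big[2+\frac{q(q+1)}{mn}\Big]J.\tag{13}$$

Now consider the Turán-type determinant

$$T_{m,n}=J_{m+1,n}J_{m,n+1}-J_{m,n}J_{m+1,n+1}.\tag{14}$$

Substituting Eq. (11), its exchanged form and Eq. (12), we find

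$$4mn\,(J_{m+s,n}J_{m,n+s}-JJ_{m+s,n+s})=(q-1)\big[-(q+1)J^2+2q(u+s)JK+(q-1)(q^2-\alpha^2)K^2\big].\tag{15}$$

The parenthesis on the left is $T_{m,n}$ for $s=1$ and $T_{m-1,n-1}$ for $s=-1$. The difference of these two is therefore $q(q-1)JK/(mn)$. Since $T$ vanishes when either index is zero,

$$T_{m,n}=q(q-1)\sum_{i=0}^{\min(m,n)-1}\frac{J_{m-i,n-i}\,K_{m-i,n-i}}{(m-i)(n-i)}.\tag{16}$$

Thus $T$ has the sign of $q-1$. In other words, the mixed differences of $L$ are nonpositive for every $q>0$.

The same identity controls each variable separately. Fix $m$, and define $\eta_n$ and $\gamma_n$ by

$$\frac{J_{m,n+1}}{J_{m,n}}=1+\frac{\eta_n}n=\Big(1+\frac1n\Big)^{\gamma_n}.\tag{17}$$

By Eq. (10), $\eta_n=q+1-m+mJ_{m-1,n}/J_{m,n}$, so

$$\eta_{n+1}-\eta_n=\frac{m\,T_{m-1,n}}{J_{m,n}J_{m,n+1}},\qquad \eta_1=1+\frac{q(q-1)}{m+q-1}.$$

For $q>1$, it follows that $\eta_n$ is nondecreasing and $\gamma_n\ge1$. Now $\eta_n=[(1+t)^{\gamma_n}-1]/t$ at $t=1/n$, and this expression is nondecreasing in $t$ when the exponent is at least one. Hence $\eta_{n+1}\ge\eta_n$ forces $\gamma_{n+1}\ge\gamma_n$. For $q<1$ we have $0\le\gamma_n\le1$, and all these monotonicities are reversed.

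In both cases $(\gamma_n-1)/(q-1)$, which is the slope of $L$ against $\ln n$, is nonnegative and nondecreasing. So $L$ is nondecreasing and convex in $\ln n$, and likewise in $\ln m$.

Let $\Lambda(a,b)$ be the piecewise bilinear interpolation of $L$ on the grid $(\ln m,\ln n)$. It is convex in each variable and has nonpositive mixed differences. Put

$$f(a)=L_{1,N}-\Lambda(a,W-a),\qquad 0\le a\le W.\tag{18}$$

Then $R^{(q)}_A=f(\ln m)$, $f(0)=0$ and $f(a)=f(W-a)$. With $b=W-a$, the sign of the mixed differences gives

$$\begin{aligned}2f(a)-f(a-h)-f(a+h)\ge{}&[\Lambda(a+h,b)+\Lambda(a-h,b)-2\Lambda(a,b)]\\&+[\Lambda(a,b+h)+\Lambda(a,b-h)-2\Lambda(a,b)].\end{aligned}\tag{19}$$

Both brackets are nonnegative, so $f$ is concave. As $a=\sum_{i\in A}\ln d_i$ is additive, this already proves strong subadditivity.

To obtain the other inequalities, we use the extreme rays known from the symmetric case [15,17]. At the finitely many relevant values of $a$, a concave symmetric function vanishing at $0$ is a nonnegative combination of the functions $\min(a,b,t)$, $0<t\le W/2$.

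Each of these is entropic. By rational approximation and scaling, we may replace the weights $\ln d_i$ and $t$ by integers. Take the uniform superposition of the words of a Reed–Solomon code of length $W$ and dimension $t$, and give each party as many letters as its weight. The entropy of $A$ is proportional to $\min(a,t)+\min(b,t)-t=\min(a,b,t)$.

For $q>1$, the average $\langle S^{(q)}\rangle=[1-e^{-(q-1)f}]/(q-1)$ is again concave, symmetric and zero at $a=0$. We have reached our first result.

*For all local dimensions, $R^{(q)}$ is entropic for $q>0$, and $\langle S^{(q)}\rangle$ is entropic for $q\ge1$.*

The restriction $q\ge1$ is necessary. For dimensions $(2,2,d)$ with $d\to\infty$, the state $\rho_{12}$ becomes maximally mixed. Then $\langle S^{(q)}_{12}-S^{(q)}_1-S^{(q)}_2\rangle\to(2^{1-q}-1)^2/(1-q)$, which violates subadditivity when $q<1$.

As a check, $q=2$ gives $J=mn(m+n)$ and $T=m(m+1)n(n+1)$, in agreement with Eq. (16). In this case $R^{(2)}_A=\ln\cosh(W/2)-\ln\cosh(a-W/2)$.

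## IV. Holographic Inequalities

### A. Star graphs

Let $a_1<\dots<a_l$ be the values of $\ln m$ in $(0,W/2]$ that occur for subsystems, and let $b_j=W-a_j$. Suppose that

- **(H1)** $f(a)/a$ is nonincreasing and concave on these points;
- **(H2)** $f(a_l)/(a_lb_l)\ge f(a_{l-1})/(a_{l-1}b_{l-1})$, if $l\ge2$.

Then $R^{(q)}$ is holographic. For equal dimensions this is the construction of Refs. [16,17], which we adapt to unequal ones.

Start from the star with legs of weight $\ln d_i$, and fix $t\ge W/2$. For each $i$, take a copy in which leg $i$ is increased by $2t-W$, and multiply all its weights by $(\ln d_i)/W$. Glue the copies along the marked vertices, so that their cuts add. For $a\le b$ the minimal cut is

$$\frac aW\min(a+2t-W,b)+\frac{ab}W=\frac{2a}W\min(b,t).$$

Conditions (H1) and (H2) say that the polygon through $(0,0)$ and the points $(b_j,f(a_j)/a_j)$ is nondecreasing and concave. It is therefore a nonnegative combination of the functions $\min(b,b_j)$, which provides the graph.

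To verify the conditions we use the information $I(a)=a-f(a)$, which is convex and is nonnegative at the $a_j$. At these points Eq. (7) gives

$$I=\omega(n)-\omega(N)+\frac{\ln F}{q-1},\qquad \omega(n)=\frac1{q-1}\ln\frac{(n)_q}{n^q}.\tag{20}$$

With $y=\frac12[1+(q-\alpha)\xi]$, Eq. (11) and its exchanged form become

$$\begin{aligned}L_{m+1,n}-L_{m,n}&=\frac1{q-1}\ln\Big[1+\frac{(q-1)y}{m+1}\Big],\\ L_{m,n}-L_{m,n-1}&=\frac{-1}{q-1}\ln\Big[1-\frac{(q-1)(1-y)}{n-1}\Big].\end{aligned}\tag{21}$$

### B. The range $0<q\le1$

For at most three parties, the star with legs $R^{(q)}_{\{i\}}$ suffices, by subadditivity. We may thus assume $N\ge16$, so that $n\ge4$. We take $q<1$, since (H1) and (H2) pass to the limit $q\to1$.

Call a function on $(0,a_l]$ *admissible* if it is nonnegative, nondecreasing and convex. Sums and products of admissible functions are admissible. We prove (H1) by showing that $I/a$ agrees at the $a_j$ with an admissible function.

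Differentiating Gauss's summation formula gives $\Psi(n+q)-\Psi(n)=-\sum_{j\ge1}(-q)_j/[j(n)_j]$. Hence

$$\sigma(n)\equiv-n\omega'(n)=q\sum_{r\ge1}\frac{(2-q)_{r-1}}{(r+1)\,(n+1)_r}.\tag{22}$$

With $w_i=n/(n+i)$ for $1\le i\le r$, the second derivative of $1/(n+1)_r$ in $\ln n$ has the sign of $(\sum w_i)^2-\sum w_i+\sum w_i^2$. For $n\ge2$ this is nonnegative, because $w_1\ge1/2$, and $\sum w_i\ge1$ when $r\ge2$. Therefore $[\omega(n)-\omega(N)]/a=\int_0^1\sigma(Ne^{-ta})\,dt$ is admissible.

Next, $\nu_r<0$ for $r\ge1$, so $F=1-z$ with

$$z(a)=\sum_{r\ge1}|\nu_r|\prod_{i=1}^r\frac{(e^a-i)_+}{Ne^{-a}-(i-q)}.\tag{23}$$

A factor is taken to be zero when $e^a\le i$. Otherwise $Ne^{-a}\ge e^a>i-q>0$, and a geometric expansion of the denominator shows that the factor is admissible. The factor $i=1$ remains admissible after division by $a$. So $z$ and $z/a$ are admissible, and $z\le z(a_l)<1$. Consequently $-\ln(1-z)/a=(z/a)\sum_{j\ge1}z^{j-1}/j$ is admissible, and (H1) follows from Eq. (20).

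For (H2) we compare with $q=1$. Let $m<n$ be integers and $\beta=1-q$. Since $\xi\ge1/n$, we have $y\le\bar y=(m+q)/(2n)$. Put $v=1-\bar y$ and $v_1=v-\beta/(2n)=1-(m+1)/(2n)$. Using $-\ln(1-t)\le t/(1-t)$ and $\ln(1+t)\ge2t/(2+t)$ in Eq. (21), we get

$$L_{m+1,n}-L_{m,n}\le\frac{\bar y}{m+1-\beta\bar y}\le\frac1{2n},\qquad L_{m,n}-L_{m,n-1}\ge\frac v{n-1+\beta v/2}\ge\frac{v_1}{n-1}.$$

The last inequality amounts to $vv_1\le1-1/n$.

The final bounds are exactly the corresponding differences at $q=1$, where $L=\Psi(n+1)+(m-1)/(2n)$. Raising $m$ and then lowering $n$ in unit steps, we conclude that $f(a_l)-f(a_{l-1})$ is at least the increment of Eq. (5).

The derivative of Eq. (5) in $a$, at fixed $N$, is

$$n\Psi'(n+1)+\frac1{2n}-\frac mn\ \ge\ 1-\frac mn\ \ge\ 1-\frac ab=\frac1b\,\frac{d(ab)}{da}.$$

Here we used $\Psi'(n+1)\ge1/n-1/(2n^2)$, and $m/\ln m\le n/\ln n$ for $2\le m\le n$, $n\ge4$. Thus $f(a_l)-f(a_{l-1})\ge(a_lb_l-a_{l-1}b_{l-1})/b_{l-1}$. Since $f(a_{l-1})\le a_{l-1}$, this gives (H2).

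### C. The range $1<q\le c\sqrt N$

We begin with bounds valid for all $q>1$ and $m\le n$. Let $\tau=4mnT/[(q-1)J^2]$. Inserting Eq. (8) in Eq. (15), and using $J^{(q+1)}K\ge J^2$, we find

$$\tau\ge1+(2q-u)\xi\ge2y-2m\xi .$$

For a second bound, Eq. (10) and monotonicity give $J_{m-1,n}\ge[1-(q+1)/m]J$, and similarly in $n$ and for $K$. Hence $(JK)_{m-1,n-1}\ge(1-6q/m)JK$. Since $T=T_{m-1,n-1}+q(q-1)JK/(mn)$, induction on $m$ yields $T\ge(q-1)JK/(6n)$, that is, $\tau\ge2m\xi/3$. The two bounds combine to

$$2y\le4\tau.\tag{24}$$

Consider a point $(a,W-a)$, with $a<W/2$, inside the grid cell whose lower corner is $(m,n)$. On this cell $\mu=-\partial_a\partial_b\Lambda$ is the constant

$$\mu=\frac{\ln[J_{m+1,n}J_{m,n+1}/(JJ_{m+1,n+1})]}{(q-1)\ln(1+1/m)\ln(1+1/n)}.$$

Equation (21) and the properties of $L$ imply $0\le y_{m,n+1}\le\min(1,y)$. Applying $\ln(1+t)\le t$ to the two lines of Eq. (21), at $(m,n)$ and $(m,n+1)$ respectively, gives $\partial_a\Lambda\le y$ and $\partial_b\Lambda\ge1-y-\mu$ throughout the cell. Therefore

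$$I'=1+\partial_a\Lambda-\partial_b\Lambda\le4\tau+\mu,\qquad I''=2\mu.\tag{25}$$

Now let $q\le\sqrt N$. Since $N\le4mn$, Eq. (13) gives $J_{m+1,n},J_{m,n+1}\le J_{m+1,n+1}\le10J$. From $\ln t\ge1-1/t$ we then obtain $\mu\ge\tau/400$. The singular part of $I''$ is nonnegative, so, as measures on $(0,W/2)$,

$$I'\le801\,I''\qquad(1<q\le\sqrt N).\tag{26}$$

Small subsystems need a separate estimate. Fix $m$, let $q/n$ be small, and put $x=q(q-1)/n$. The function $\ln[(n)_q/n^q]$ vanishes at $q=0$ and $q=1$. It therefore equals $\frac12q(q-1)\Psi'(n+t)$ for some $t\in(0,q)$, which is $\frac x2[1+O(q/n)]$.

Furthermore, $F$ is obtained from

$$G_m(x)=\sum_{r=0}^{m-1}\binom{m-1}r\frac{x^r}{(r+1)!}$$

by replacing $x^r$ with $\prod_{i=1}^r(q+1-i)(q-i)/(n+q-i)$. The first factor is $x[1+O(q/n)]$, and the others are $x+O((1+x)q/n)$. As $G_m(x)$ is comparable to $(1+x)^{m-1}$, we get $\ln F=\ln G_m(x)+O(xq/n)$.

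Interpolating between consecutive integers $n$ changes these expressions by $O(x/n)$. With $\kappa=q(q-1)/N$, we thus have for each fixed integer $m$, uniformly for $q>1$ and small $q/N$,

$$(q-1)I(\ln m)=\frac\kappa2(m-1)+\ln G_m(\kappa m)+O(\kappa q/N).\tag{27}$$

Choose an integer $m_0$ with $\ln m_0\ge1602$, and let $1<q\le c\sqrt N$. For $m\le m_0+1$, the right side of Eq. (27) is $\frac\kappa2[m^2-1+O(c^2)]$. The function $(e^{2a}-1)/a$ is strictly convex. So, for a sufficiently small absolute $c$, we have $m_0+1<\sqrt N$, and $I/a$ is positive and convex on the points $\ln2,\dots,\ln(m_0+1)$.

On $[\ln m_0,W/2]$ we then have $I\ge0$ by convexity, and Eq. (26) gives $a^3(I/a)''=a^2I''-2aI'+2I\ge0$. The two ranges share the interval $[\ln m_0,\ln(m_0+1)]$. Hence the polygon through the first points, continued by $I/a$ itself, is convex. Also $f/a$ is nonincreasing, because $f$ is concave with $f(0)=0$. This proves (H1).

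Write the resulting concave interpolation of $f/a$ as $g(b)$. At $b=W/2$ we have $bg'-g=-f'(W/2^-)\le0$, and $bg'-g$ is nonincreasing. So $g/b$ is nonincreasing, which proves (H2). This gives our second result.

*For all local dimensions, $R^{(q)}$ is holographic when $0<q\le\max(1,c\sqrt N)$.*

The case $q=1$ is Page's average entropy, and no other Tsallis average is holographic for every system. For $q<1$ subadditivity can fail. For $q>1$, take four parties of dimension $d\to\infty$. All seven averages in Eq. (1) tend to $1/(q-1)$, and the inequality is violated.

## V. Threshold in $q$

We now take $2p$ parties of dimension $d$, and $q>1$. Constants may depend on $d$, and $p$ is large. For $j\le p$ we set $m=d^j$ and $n=d^{2p-j}$. Let $R_j=f(j\ln d)$, $I_j=I(j\ln d)$, $\lambda=(d-1)^2/d$, and

$$\Delta_j=I_j-I_{j-1},\qquad \delta_j=\Delta_{j+1}-\Delta_j=2R_j-R_{j-1}-R_{j+1}.$$

By Sec. III, $\delta_j\ge0$ and $0\le\Delta_j\le\ln d$ for $1\le j\le p$. Since $R_{p+1}=R_{p-1}$, conditions (H1) and (H2) amount to $Y_j\ge0$ for $2\le j\le p$, where

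$$Y_j=j(j^2-1)\Big[\frac{2R_j}j-\frac{R_{j-1}}{j-1}-\frac{R_{j+1}}{j+1}\Big]=2I_j-2j\Delta_j+j(j-1)\delta_j.\tag{28}$$

In particular, $Y_j\ge0$ whenever $(j-1)\delta_j\ge2\Delta_j$.

For the converse we use a theorem of Czech, Shuai, Wang and Zhang [18], conjectured in Refs. [16,17]. If a holographic function on $2p$ parties takes the value $R_j$ on all subsystems of $j$ parties, then $(p^2-1)R_p\ge p^2R_{p-1}$. Equivalently,

$$p^2\delta_p\ge2R_p.\tag{29}$$

### A. Estimates for large $q$

Let $q\ge2$, and consider any grid point with $mn\le q^2$. By Eq. (13), $J\ge2J_{m-1,n-1}$. By Sec. III, $K/(mn)$ is nondecreasing in both dimensions. So each term of Eq. (16) is at most half the preceding one.

Equation (13) also gives $J_{m+1,n+1}\ge q(q+1)J/(mn)$. Moreover, Eq. (11) and $J_{m-1,n}\le(1-1/m)J$ give $(q+\alpha)\xi\le1$, so $\xi\le1/q$ by symmetry. Consequently,

$$\tau\le8q\xi,\qquad 0\le\ln\frac{J_{m+1,n}J_{m,n+1}}{JJ_{m+1,n+1}}\le\frac T{JJ_{m+1,n+1}}\le2\xi\le\frac2q.\tag{30}$$

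For $q\ge\sqrt N$, sum the logarithm over the cells of the rectangle $[1,m]\times[1,n]$. This gives

$$(q-1)R_j=\phi(N)-\phi(m)-\phi(n)+\theta_j,\qquad 0\le\theta_j\le2N/q,\tag{31}$$

where $\phi(m)=\ln[(m)_q/\Gamma(q+1)]=\sum_{i=1}^{m-1}\ln(1+q/i)$.

For $m\le q$ we have $\phi(m)=(m-1)\ln(q/m)+O(m)$. Taking second differences, we obtain, whenever $q\ge dn$,

$$(q-1)\delta_j=\lambda\Big(m\ln\frac qm+n\ln\frac qn\Big)+O(n).\tag{32}$$

We also need a cruder bound that covers all $q>1$ and $1\le j\le p$:

$$\delta_j\ge c_1\,\frac n{n+q}\,\Delta_j,\qquad c_1=c_1(d)>0.\tag{33}$$

For $q\le\sqrt N$, write $\delta_j=\int(\ln d-|a-j\ln d|)_+\,I''(da)$, keep the part $a<j\ln d$, and apply Eq. (26). There the weight and $I'$ are both nondecreasing, so Chebyshev's integral inequality gives $\delta_j\ge\Delta_j(\ln d)/1602$.

For $q\ge\sqrt N$, every cell met at $a<j\ln d$ has $\xi\le1/n$. On these cells Eq. (30) gives $\tau\le8q/n$ and $\mu\le16q/n$. By Eq. (25) and $\Delta_j\le\ln d$, it follows that $\Delta_j=O(q/(n+q))$.

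To bound $\delta_j$ from below, keep the second bracket of Eq. (19) and use the monotonicity of $\eta_i$ in Eq. (17). With $\eta=\eta_n$,

$$(q-1)\delta_j\ge\sum_{i=n}^{dn-1}\ln\Big(1+\frac\eta i\Big)-\sum_{i=n/d}^{n-1}\ln\Big(1+\frac\eta i\Big)=\ln\frac{(dn)_\eta\,(n/d)_\eta}{(n)_\eta^2}.$$

Equations (10) and (11) give $(q+1)/2\le\eta\le q+1$. Factor $(n)_\eta=(n)_{\zeta}\prod_t(n+t)$, with $1\le\zeta<2$ and $t=\zeta,\zeta+1,\dots,\eta-1$. The factor $(n)_\zeta=J^{(\zeta)}_{1,n}$ contributes a nonnegative amount, by Sec. III. Each factor $n+t$ contributes $\ln[1+\lambda nt/(n+t)^2]$, and at least $q/5$ values of $t$ lie in $[q/4,q]$. So $\delta_j$ is at least a constant times $nq/(n+q)^2$, which completes the proof of Eq. (33).

### B. Below the threshold

Let $1<q\le(1-\varepsilon)q_*$, and note that $q_*\ln d=\lambda d^pp\ln p$. Fix an integer $j_0\ge1+4/c_1$.

First take $j\ge j_0$. If $n\ge q$, Eq. (33) gives $(j-1)\delta_j\ge2\Delta_j$. If $n<q$, then $j=p-O(\ln p)$, and Eq. (33) gives the same conclusion unless $q/n>c_1(j-1)/4$.

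In that remaining case Eq. (32) applies, with $\ln(q/m)\ge\ln(q/n)\ge[1-o(1)]\ln p$. Since $m+n\ge2d^p$,

$$(j-1)\delta_j\ge[2-o(1)]\frac{\lambda d^pp\ln p}q\ge\frac{2-o(1)}{1-\varepsilon}\ln d\ge2\Delta_j .$$

Now take $2\le j<j_0$. Equation (27) applies with error $o(\kappa)$, although $\kappa$ may now be large. We use a result of Biane [20]: for every $\kappa>0$, the numbers

$$e^{\kappa m/2}\sum_{r=0}^{m-1}\frac{\kappa^rm^{r-1}}{r!}\binom m{r+1},\qquad m=1,2,\dots,$$

are the moments of a probability measure on $(0,\infty)$, the law of the positive free multiplicative Brownian motion. These numbers are exactly $e^{\kappa m/2}G_m(\kappa m)$.

Moment sequences on $(0,\infty)$ are log-convex. So the main term of Eq. (27) is convex in $m$; it is also nonnegative and vanishes at $m=1$. Along $m=d^j$, each of its increments is therefore at least $d\ge2$ times the previous one.

For any sequence with $\delta_j\ge\Delta_j\ge0$, the right side of Eq. (28) is at least $2I_{j-1}+(j-1)(j-2)\Delta_j\ge2I_{j-1}$. Applying this to the main term gives

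$$(q-1)Y_j\ge\kappa(d^{j-1}-1)-o(\kappa)>0.$$

Thus every $Y_j$ is nonnegative, and $R^{(q)}$ is holographic.

### C. Above the threshold

Let $q\ge(1+\varepsilon)q_*$ and $m=n=d^p$. Equations (31) and (32) give, uniformly in $q$,

$$(q-1)\delta_p=[2+o(1)]\lambda m\ln\frac qm,\qquad (q-1)R_p\ge\phi(N)-O\Big(m\ln\frac qm\Big).$$

Hence Eq. (29) fails for large $p$ provided that

$$\frac{\phi(N)}{\ln(q/m)}\ge\Big(1+\frac\varepsilon2\Big)\lambda p^2m.\tag{34}$$

For $q\le N/e^2$, the bounds $(N)_q\ge N^q$ and $\Gamma(q+1)\le q^q$ show that the left side is at least $q\ln(N/q)/\ln(q/m)$. This function increases with $q$ in the range considered. At $q=(1+\varepsilon)q_*$ it equals $[1+\varepsilon+o(1)]\lambda p^2m$.

For $q\ge N/e^2$, each term of $\phi(N)$ with $i\le N^{3/4}$ is at least $\frac15\ln q$. The left side of Eq. (34) is then at least $\lfloor N^{3/4}\rfloor/5$, while the right side is $O(p^2\sqrt N)$.

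So Eq. (34) holds in both cases. Together with Sec. IV B for $q\le1$, this gives our third result.

*For fixed $d\ge2$ and $0<\varepsilon<1$, and all sufficiently large $p$, the entropy $R^{(q)}$ of $2p$ parties of dimension $d$ is holographic for every $0<q\le(1-\varepsilon)q_*$ and for no $q\ge(1+\varepsilon)q_*$.*

For qubits, $q_*=2^{p-1}p\log_2p$. For every fixed $d$, the threshold is of order $\sqrt N\,\ln N\,\ln\ln N$.

## VI. Summary

We have studied which entropy inequalities hold for the Haar average of the Tsallis entropy and for the associated annealed Rényi entropy. The main tool is Eq. (16), which fixes the sign of a determinant of Wishart moments for every real $q>0$. It implies that $R^{(q)}$ obeys all homogeneous linear von Neumann inequalities in every finite dimension, as does $\langle S^{(q)}\rangle$ for $q\ge1$. The holographic inequalities hold for $R^{(q)}$ when $0<q\le\max(1,c\sqrt N)$. For a large even number of parties of equal fixed dimension, they persist up to the threshold (4), and one of them fails beyond it.

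The constant $c$ given by our argument is very small, and we have not located the threshold for unequal dimensions. Also, the logarithm in Eq. (3) is taken after the average. Whether the average of the Rényi entropy itself is strongly subadditive for $q\ne1$ is not decided here.
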